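# Robust State Estimation with Short Packets against Moving Sparse Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ identical sensors that observe an $n$-dimensional linear process and each transmit $r$ real numbers per step. An omniscient attacker rewrites any $p$ packets per step and may change its targets. If the sensors send their full local estimates, $m>2p$ suffices to keep every coordinate of the fused estimate within a constant of the range of the true local estimates. We determine what this guarantee costs with shorter packets.

For scalar measurements, $r\ge2$ and generic systems, it is attainable if $m>2p(\log_r n+2)$. If $m\le 2p(\log_r n-2)$, no estimator attains it with a continuous encoder common to the sensors. For vector measurements, the corresponding bounds also have a gap independent of $n$.

We also study the root-mean-square deviation from the Kalman estimate under Gaussian noise. For scalar measurements, linear encoders, $4\le r\le n$, $m\ge\log_2 n$ and $48\sqrt m\le p\le m/30$, its optimal normalized value on the worst system has order $(p/m)\sqrt{\log_r n}$. The schemes use exact arithmetic and are not claimed to be computationally efficient.

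## 1. Introduction

A remote estimator often receives its data through a network in which packets can be altered. For identical sensors, Han, Mo and Xie [1] write the Kalman estimate as an average of local estimates and replace the average by a convex fusion rule, which tolerates $p<m/2$ corrupted inputs. They remark that local estimates are safer to transmit than raw measurements, because each one summarizes the history of its sensor. Their attack model fixes the corrupted set, and they do not pursue the remark.

The remark matters when the attack moves. A fresh local estimate makes all earlier packets of its sensor irrelevant, so the condition $m>2p$ survives. However, a sensor that measures one number must then send $n$. In this article we ask how many of these numbers are needed.

*Related Work:* For a fixed attacked set, the limits of secure estimation have been studied without noise [2], with Gaussian noise [3] and with bounded noise [4]. Chang, Hu and Tomlin [5] allow the set to move in a noiseless system. The decomposition of [1] has been extended to inhomogeneous sensors [6] and asynchronous sampling [7]. These works take the transmitted data as given. To our knowledge, no tradeoff between packet size and tolerance of moving attacks was known.

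Causal protection of a single stream is the subject of tree codes [8, 9], sliding-window codes [10] and online analog codes with time-weighted norms [11]. Lemma 2 below is a distance property of the kind known for complete maximum distance profile codes [12, 13], and its proof is the classical zero count for splines [14]. We claim neither as new. Our reliability weights come from Forney's generalized minimum distance decoding [15]. The geometric time ranges in the lower bounds resemble the chronogram method [16].

The contribution of this work is to match upper and lower bounds when many streams share one attack budget. For scalar measurements and generic systems, the number of sensors needed is as follows.

| Packet | Sensors needed |
|---|---|
| raw measurement | no number suffices |
| one encoded number | $\Theta(pn)$ |
| $r\ge 2$ encoded numbers | $2p(\log_r n+O(1))$ |
| full local estimate [1] | $2p+1$ |

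Without attacks, our scheme for $r\ge2$ gives the same output as the estimator of [1]. We also determine the order of the optimal worst-case Gaussian error, in the regime stated in the abstract.

Section 2 sets up the problem and the estimator. Section 3 proves the sufficient and the necessary condition. Section 4 analyzes performance, Section 5 gives an example, and Section 6 concludes.

*Notations:* The $j$th entry of $u$ is $u[j]$, and $\|u\|$ is its Euclidean norm. At time $k$, *lag* $t$ means time $k-t$. The $L^2$ norm of a random variable is its root mean square.

## 2. Problem Setup

### 2.1 System Model

As in [1], let
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=Cx(k)+\varepsilon_i(k),\qquad i=1,\dots,m,$$
with $x(k)\in\mathbb R^n$, $y_i(k)\in\mathbb R^l$ and $l<n$. The noises are independent centered Gaussians with covariances $Q$ and $R\succ0$. The pair $(A,C)$ is observable and $(A,Q^{1/2})$ is controllable. The initial state is centered Gaussian and independent of the noises. The Kalman filter is in steady state, with gain $[G,\dots,G]$.

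With $B=mG$ and $F=A-BCA$, the Kalman estimate is
$$\hat x_{KF}(k)=\frac1m\sum_i\tilde x_i(k),\qquad \tilde x_i(k)=F\tilde x_i(k-1)+By_i(k).\tag{1}$$
We set $\tilde x_i(k)=0$ and $y_i(k)=0$ for $k\le0$. A *trajectory* is a solution of the recursion in (1) from the zero state with arbitrary inputs. Let $\mathcal C_t=[B,FB,\dots,F^{t-1}B]$. We use two generic conditions on $(F,B)$.

**(A1)** $\operatorname{rank}\mathcal C_t=\min(lt,n)$ for every $t$.

**(A2)** Whenever $lt\le n$, any $lt$ rows of $\mathcal C_t$ are linearly independent.

For $l=1$, (A1) is controllability of $(F,B)$. Given (A1), condition (A2) holds for almost every choice of state coordinates.

### 2.2 Attack Model

An *encoder of size $r$* is a sequence of continuous maps $E_k$, common to all sensors, which produce the packets
$$s_i(k)=E_k(y_i(1),\dots,y_i(k))\in\mathbb R^r.$$
The estimator receives $z_i(k)=s_i(k)+a_i(k)$. Its output $\hat x(k)$ may be any function of the packets received up to time $k$. An encoder and an estimator together form a *scheme*.

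**Definition 1 (Moving $(p,m)$-sparse attack).** At each time $k$, at most $p$ of the vectors $a_i(k)$ are nonzero, where $p\ge1$. The attack may be randomized and may depend on the whole realization of the system, including its future.

**Definition 2 (Robustness).** A scheme is robust if there is $\rho<\infty$ such that
$$\min_i\tilde x_i(k)[j]-\rho\ \le\ \hat x(k)[j]\ \le\ \max_i\tilde x_i(k)[j]+\rho$$
for all $k$ and $j$, all measurement sequences and all attacks.

The estimator of [1] uses $s_i=\tilde x_i$ and minimizes $\sum_{i,j}f(z_i(k)[j]-x[j])$ over $x$. Here $f$ is the Huber function
$$f(\tau)=\begin{cases}\tau^2,&|\tau|\le\lambda/2,\\ \lambda|\tau|-\lambda^2/4,&|\tau|>\lambda/2.\end{cases}$$
For $m>2p$ it is robust with $\rho=\lambda/2$. Indeed, outside the permitted interval at least $m-p$ sensors pull inward with force $\lambda$, and no sensor exerts a larger force.

**Remark 1.** Definition 2 keeps the coordinatewise nature of the damage bound in [1]: disagreement among the sensors about one state variable cannot spoil the estimate of another. The qualitative definition in [1] only asks for some finite bound depending on all coordinates. Remark 2 treats that weaker requirement.

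### 2.3 A Robust Estimator

Assume (A1) and $r>l$. We represent successive local estimates as the pieces of a spline. Let $\Pi$ be the space of real polynomials of degree less than $n$.

**Lemma 1.** There is a linear bijection $\Phi:\mathbb R^n\to\Pi$ such that, for all $x$ and $y$, the polynomial $\Phi(Fx+By)(\tau)-(\Phi x)(\tau+1)$ is divisible by $\tau^{n-l}$.

*Proof.* Let $(SP)(\tau)=P(\tau+1)$, and let $\Pi_0\subset\Pi$ consist of the multiples of $\tau^{n-l}$. The bilinear form
$$\langle P,\tilde P\rangle=\sum_{b=0}^{n-1}(-1)^bP^{(b)}(\tau)\,\tilde P^{(n-1-b)}(\tau)$$
is nondegenerate, and differentiation shows that it does not depend on $\tau$. Taking $\tau=-b$ shows that the annihilator of $S^b\Pi_0$ consists of the polynomials that vanish to order $l$ at $-b$. Hence
$$\dim(\Pi_0+S\Pi_0+\dots+S^{t-1}\Pi_0)=\min(lt,n).$$

Brunovský's theorem [17] states that two controllable pairs with the same sequence of these ranks are equivalent under state feedback and changes of state and input bases. So there is a linear bijection $\Phi$ with $\Phi(\operatorname{range}B)=\Pi_0$ and $\operatorname{range}(\Phi F-S\Phi)\subset\Pi_0$. ∎

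**Encoder.** Sensor $i$ sends $s_i(k)=L\tilde x_i(k)$, where
$$Lx=\Big((\Phi x)\big(\tfrac{1}{r+1}\big),\dots,(\Phi x)\big(\tfrac{r}{r+1}\big)\Big).\tag{2}$$

**Weights.** Put
$$\gamma=\frac rl,\qquad D=n-l,\qquad U=D\Big(1+\frac{\gamma\ln\gamma}{\gamma-1}\Big),\qquad u_t=1+(r-l)t.$$
Let $\chi(u)=1/(\min(u,D)\ln\gamma)$ on $[1,U]$ and $\chi(u)=0$ for $u>U$. Lag $t$ receives the weight $\omega_t=\int_{u_t}^{u_{t+1}}\chi$. The total weight is
$$\alpha=\sum_{t\ge0}\omega_t=\log_{r/l}(n-l)+\frac r{r-l}.\tag{3}$$

**Estimator.** For each sensor, choose a trajectory $\xi_i$ that minimizes
$$\sum_{t=0}^{k-1}\omega_t\,\mathbf 1\{L\xi_i(k-t)\ne z_i(k-t)\}.$$
Let $e_i$ be the minimum, and give the sensor the reliability $\pi_i=\max(1-2e_i,0)$. Output any
$$\hat x(k)\in\arg\min_x\sum_i\pi_i\sum_jf\big(\xi_i(k)[j]-x[j]\big).\tag{4}$$

Only finitely many lags have positive weight. Thus $e_i$ and $\xi_i(k)$ can be found by testing one linear system for each subset of these lags.

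## 3. Robust Analysis

We first bound how often the packets of two trajectories can agree when their current states differ.

**Lemma 2.** Let $d$ be a trajectory with $d(k)\ne0$, and let $T\geq1$ be the smallest lag with $d(k-T)=0$. Let $\nu(t)$ count the lags $b<t$ with $Ld(k-b)=0$. Then
$$r\nu(T)\le lT-1,\qquad r\nu(t)\le lt+D-1\quad(0\le t\le T).$$

*Proof.* Let $V(P,\tau)$ count the sign changes in $(P(\tau),P'(\tau),\dots,P^{(n-1)}(\tau))$, with zeros deleted. By the Budan–Fourier theorem, a nonzero $P\in\Pi$ has at most $V(P,0)-V(P,1)$ roots in $(0,1)$.

Put $P_b=\Phi d(k-b)$, which is nonzero for $b<T$. By Lemma 1, the derivative sequences of $P_b$ at $0$ and of $P_{b+1}$ at $1$ share their first $n-l$ entries. Therefore $V(P_b,0)\le V(P_{b+1},1)+l$. Each zero packet supplies $r$ roots, so for $1\le t\le T$,
$$r\nu(t)\le\sum_{b<t}\big(V(P_b,0)-V(P_b,1)\big)\le V(P_{t-1},0)+l(t-1).$$
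We always have $V\le n-1$. Since $P_T=0$, we also have $V(P_{T-1},0)\le l-1$. The case $t=0$ holds because $D\ge1$. ∎

**Lemma 3.** Every trajectory with $d(k)\ne0$ satisfies
$$\sum_{t=0}^{k-1}\omega_t\,\mathbf 1\{Ld(k-t)\ne0\}\ge1.$$

*Proof.* Let $Z$ be the union of the intervals $[u_t,u_{t+1}]$ over the lags $t<T$ with a zero packet. It suffices to show that $\chi$ has integral at least $1$ over $[1,u_T]\setminus Z$. Since $1+|Z\cap[1,u_t]|=1+(r-l)\nu(t)$, Lemma 2 gives
$$1+|Z|\le\frac{u_T}\gamma,\qquad 1+|Z\cap[1,u]|\le\frac{u+(\gamma-1)D}\gamma\tag{5}$$
for $u=u_0,\dots,u_T$. Both sides of the second inequality are affine between these points, so it holds on all of $[1,u_T]$.

Suppose $u_T\le U$. As $\chi$ is nonincreasing, the first inequality bounds the integral from below by
$$\int_{u_T/\gamma}^{u_T}\chi\ \ge\ \int_{u_T/\gamma}^{u_T}\frac{du}{u\ln\gamma}=1.$$

Suppose $u_T>U$. The second inequality gives
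$$|[1,U]\setminus Z|\ge(1-1/\gamma)(U-D)=D\ln\gamma,$$
and $\chi\ge1/(D\ln\gamma)$ on $[1,U]$. ∎

We can now give the sufficient condition.

**Theorem 1 (Sufficient condition).** Assume (A1), $r>l$ and
$$m>2\alpha p.$$
Let $q=\lceil m/2-\alpha p\rceil$. Let $\underline\theta_j$ and $\overline\theta_j$ be the $q$th smallest and $q$th largest of $\tilde x_1(k)[j],\dots,\tilde x_m(k)[j]$. Under every moving attack, the scheme (2), (4) satisfies
$$\underline\theta_j-\lambda/2\le\hat x(k)[j]\le\overline\theta_j+\lambda/2.$$
In particular, it is robust.

*Proof.* Let $b_i=\sum_{t<k}\omega_t\mathbf 1\{a_i(k-t)\ne0\}$. Then $\sum_ib_i\le\alpha p$. The true trajectory is a candidate for $\xi_i$, so $e_i\le b_i$. Hence $\sum_i\pi_i\ge m-2\alpha p>0$, and the objective in (4) is coercive.

Let $\psi=f'/\lambda$, so that $|\psi|\le1$. We claim that, for every $\tau$,
$$\big|\pi_i\psi(\xi_i(k)[j]-\tau)-\psi(\tilde x_i(k)[j]-\tau)\big|\le2b_i.\tag{6}$$
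If $\xi_i(k)=\tilde x_i(k)$, the left side is at most $1-\pi_i\le2e_i\le2b_i$. Otherwise, Lemma 3 applied to $\xi_i-\tilde x_i$ gives $e_i+b_i\ge1$, and so $b_i\ge1/2$. The left side is then at most $1+\pi_i=\max(2-2e_i,1)\le2b_i$.

Summing (6) and using the first-order condition for (4), we obtain
$$\Big|\sum_i\psi\big(\tilde x_i(k)[j]-\hat x(k)[j]\big)\Big|\le2\alpha p.\tag{7}$$
If $\hat x(k)[j]>\overline\theta_j+\lambda/2$, at least $m-q+1$ terms equal $-1$. The sum is then at most $2(q-1)-m<-2\alpha p$, contradicting (7). The lower bound is symmetric. ∎

With full local estimates, the attacker can upset the normalized balance of forces by $2p$. Inequality (7) says that short packets multiply this bound by $\alpha$. We next show that no scheme does much better.

**Theorem 2 (Necessary condition).** Assume (A2) and $r\ge l$. Define
$$t_0=0,\qquad t_h=\Big\lfloor\frac{rt_{h-1}}l\Big\rfloor+1,\qquad \beta=\sum_{h\ge1:\ lt_h\le n}\Big(1-\frac{lt_h-1}n\Big).$$
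If $m\le2\lceil\beta\rceil p$, no scheme of size $r$ is robust. Moreover, for $r>l$,
$$\beta\ge\log_{r/l}\frac{n(r-l)}{l^2}-\frac r{r-l}.\tag{8}$$

*Proof.* Fix $k=n$ and a radius $M>0$. For each $h$ with $lt_h\le n$, consider measurement histories $v\in\mathbb R^{lt_h}$ supported on the lags below $t_h$.

The last $t_{h-1}$ packets are a continuous function of $v$, with values in a space of dimension $rt_{h-1}<lt_h$. By the Borsuk–Ulam theorem, they coincide for some pair $\pm v_h$ with $\|v_h\|=M$. By causality, the packets at lags $t_h$ and beyond coincide too. Thus the packets of $v_h$ and $-v_h$ differ only at lags in $I_h=[t_{h-1},t_h)$. These ranges are disjoint.

The two histories give the local estimates $\pm\mathcal C_{t_h}v_h$. By (A2), there is $\kappa>0$, independent of $M$ and $h$, such that at most $lt_h-1$ entries of $\mathcal C_{t_h}v_h$ have modulus below $\kappa M$. Averaging over coordinates yields a coordinate $j$ and $\lceil\beta\rceil$ indices $h$ with $|(\mathcal C_{t_h}v_h)[j]|\ge\kappa M$. Choose the signs of these $v_h$ so that the entries are positive.

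Divide the sensors into groups $\mathcal S_h^+$ and $\mathcal S_h^-$ of size at most $p$, one pair for each chosen index. Suppose the estimator receives the packets of $v_h$ from $\mathcal S_h^+$ and those of $-v_h$ from $\mathcal S_h^-$. There are two admissible explanations.

1. For every $h$, both groups measured $v_h$, and $\mathcal S_h^-$ was attacked during $I_h$.
2. For every $h$, both groups measured $-v_h$, and $\mathcal S_h^+$ was attacked during $I_h$.

Robustness requires $\hat x(k)[j]\ge\kappa M-\rho$ in the first case and $\hat x(k)[j]\le-\kappa M+\rho$ in the second. This is impossible for $M>\rho/\kappa$.

To prove (8), put $X=\log_\gamma(n(\gamma-1)/l)$. We may assume $X\ge1$, since otherwise the bound is negative. The recursion gives $t_h<\gamma^h/(\gamma-1)$, so $lt_h/n<\gamma^{h-X}$. With $\phi=X-\lfloor X\rfloor$,
$$\beta\ge\sum_{h=1}^{\lfloor X\rfloor}(1-\gamma^{h-X})\ge X-\Big(\phi+\frac{\gamma^{1-\phi}}{\gamma-1}\Big).$$
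The bracket is convex in $\phi$ and equals $\gamma/(\gamma-1)$ at both $\phi=0$ and $\phi=1$. ∎

The gap between (3) and (8) is bounded independently of $n$. For $l=1$ and $r\ge2$, they give
$$\beta\ge\log_rn-2,\qquad\alpha\le\log_rn+2.$$
Also, $\lceil\beta\rceil\ge2$ whenever $l=1$ and $r<n$. Saving even one number per packet therefore raises the requirement from $m>2p$ to at least $m>4p$.

It remains to consider packets no longer than a measurement.

**Proposition 1.** Assume (A1).

(i) If the sensors send raw measurements and $F$ is not nilpotent, no estimator is robust, whatever $m$ is.

(ii) A robust scheme of size $l$ exists if $m>2\lceil n/l\rceil p$. Under (A2), none exists if $m\le(\lfloor n/l\rfloor-1)p$.

*Proof.* (i) By controllability, $F^tB=0$ would imply $F^t=0$. So some fixed row $j$ of $F^tB$ is nonzero for infinitely many $t$. Assign a different such lag to each sensor. Give the sensor a single nonzero measurement at that lag, scaled so that $\tilde x_i(k)[j]=2\rho+1$. One corruption per step makes all received packets zero, exactly as for the zero history. No output is valid for both histories.

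(ii) In Brunovský coordinates, the local filter consists of $l$ shift registers of length at most $\lceil n/l\rceil$. Send the newest entry of each register. The conclusion of Lemma 3 then holds with unit weights on the last $\lceil n/l\rceil$ packets, and the proof of Theorem 1 applies. Conversely, $t_h=h$ in Theorem 2, which gives $\beta\ge(\lfloor n/l\rfloor-1)/2$. ∎

**Remark 2.** With the encoder in (ii), each Brunovský coordinate of a local estimate travels in a single packet. For $m>2p$, Huber fusion in those coordinates therefore meets the qualitative definition of [1]. The resulting bound mixes the state variables and involves the condition number of the change of basis.

## 4. Performance Analysis

### 4.1 Without attacks

**Proposition 2.** Assume (A1) and $r>l$. Without attacks, (4) is the optimization problem of [1] applied to the full local estimates.

*Proof.* The true trajectory has no mismatch, so $e_i=0$ and $\pi_i=1$. Lemma 3 forces $\xi_i(k)=\tilde x_i(k)$. ∎

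Thus shortening the packets changes neither the attack-free error nor the probability of recovering the Kalman estimate exactly.

### 4.2 Under attacks

Theorem 2 may use very unlikely measurements. We now show that short packets also have a cost under the Gaussian law, and we determine its order.

Let $l=1$, and let $\sigma_j^2=R\sum_{t\ge0}(F^tB)[j]^2$. This is the steady-state variance that a sensor's own noise contributes to $\tilde x_i[j]$, and it is positive under (A1). Define the *damage* of a scheme as
$$\mathcal D=\sup_{k,\ j,\ \text{attacks}}\ \frac{\big\|\hat x(k)[j]-\hat x_{KF}(k)[j]\big\|_{L^2}}{\sigma_j}.$$

We use a standard fact about $m$ independent $\mathcal N(\mu,\sigma^2)$ variables. For $|d|\le m/4$, the $L^2$ distance between their average and their order statistic of rank $m/2+d$ is
$$O\big(\sigma(|d|/m+m^{-1/2})\big).\tag{9}$$
In the regime below, the coordinatewise median of full local estimates thus has $\mathcal D=O(p/m)$.

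**Theorem 3.** There are universal constants $c_1,c_2>0$ with the following property. Let $l=1$, $4\le r\le n$, $m\ge\log_2n$ and $48\sqrt m\le p\le m/30$.

(i) Every system satisfying (A1) has a scheme with a linear encoder of size $r$ for which
$$\mathcal D\le c_2\,\frac pm\sqrt{\log_rn}.$$

(ii) For some system satisfying (A1), every scheme with a linear encoder of size $r$ has
$$\mathcal D\ge c_1\,\frac pm\sqrt{\log_rn}.$$

Part (i) does not require $m>2\alpha p$. It uses a different encoder, in which an old error has almost no effect on the decoding of later measurements.

Let $r_0=r-2$ and $W=4n$. Apply construction (2), with size $r_0$, to the shift register whose state is $(y(k),\dots,y(k-W+1))$. Call the columns of the resulting matrix $L_0,\dots,L_{W-1}$. For $0<\eta\le1$, define
$$(\mathcal E_\eta y)(k)=\sum_{t<W}\eta^tL_t\,y(k-t).$$

**Lemma 4.** There is a constant $K_0$, depending only on $n$ and $r$, such that the following holds for $1\le t\le\min(W,k)$. If $\mathcal E_\eta v$ vanishes at $t/r_0$ or more of the lags below $t$, then
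$$|v(k-t+1)|\le K_0\,\eta\max_{t\le b<2W}|v(k-b)|.$$

*Proof.* Put $v'(k-b)=\eta^{b-t+1}v(k-b)$. Then $\mathcal E_1v'$ vanishes at the same lags. These conditions define a subspace of $\mathbb R^{2W}$ that does not depend on $\eta$.

Take an element of this subspace whose entries at lags $b\ge t$ are zero. If its entry at lag $t-1$ were nonzero, Lemma 2 would apply with $T=t$ and allow at most $(t-1)/r_0$ zero packets. So that entry is zero as well.

On the subspace, the entry at lag $t-1$ is therefore a fixed linear combination of the older entries. There are finitely many such subspaces, and $|v'(k-b)|\le\eta|v(k-b)|$ for $b\ge t$. ∎

*Proof of Theorem 3(i).* The packet consists of $y_i(k)$, the vector $(\mathcal E_\eta y_i)(k)$, and one Reed–Solomon symbol. For $k=k'+b$, with $k'$ a multiple of $2n$ and $1\le b\le2n$, this symbol is $\sum_j\tilde x_i(k')[j]\,b^{j-1}$.

*The estimator.* Consider all families of histories $y_1',\dots,y_m'$ whose packets differ from the received ones in at most $p$ sensors at each time. Choose one that minimizes the spread
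$$\max_{i,i'}\ \max_{t<2W}|y_i'(k-t)-y_{i'}'(k-t)|.$$
This amounts to finitely many linear programs, and the true histories are feasible.

Let $k_0$ be the largest multiple of $2n$ not exceeding $\max(k-2n,0)$, so that $k-k_0<W$. Put $J=\lceil\log_{r_0}W\rceil$. Write $\tilde x_i(k)=\sum_{h=0}^JX_{i,h}$, where
$$X_{i,0}=F^{k-k_0}\tilde x_i(k_0),\qquad X_{i,h}=\sum_{\substack{r_0^{h-1}\le t<r_0^h\\ t\le k-k_0}}F^{t-1}B\,y_i(k-t+1)\quad(h\ge1).$$
Define $X'_{i,h}$ in the same way from $y_i'$. Output $\hat x(k)=\sum_h\operatorname{med}_iX'_{i,h}$, with the median taken coordinatewise at rank $\lceil m/2\rceil$.

*Each term has few wrong sensors.* Put $v_i=y_i'-y_i$. At each time, at most $2p$ of the $v_i$ have a nonzero packet. Since packets contain the raw measurement, some $v_i$ vanishes at each time. Hence $|v_i(k-t)|\le2\Delta$ for all $i$ and $t<2W$, where $\Delta$ is the spread of the true histories. This spread depends only on measurement noise, and its $L^2$ norm is bounded uniformly in $k$.

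If $X'_{i,0}\ne X_{i,0}$, then $v_i$ has more than $n$ nonzero Reed–Solomon symbols in the $2n$ steps after $k_0$. This can hold for at most $4p$ sensors.

For $h\ge1$, call sensor $i$ *bad* if, for some $t$ in the sum defining $X_{i,h}$, fewer than $t/r_0$ of the last $t$ packets of $v_i$ vanish. Give each lag $b<r_0^h$ the weight
$$\int_b^{b+1}\frac{du}{\max(u,r_0^{h-2})}.$$
These weights total $1+2\ln r_0$. The nonzero packets of a bad sensor weigh at least $\int_{t/r_0}^tdu/u=\ln r_0$. So the number of bad sensors is at most $2p(2+1/\ln r_0)<7p$.

For every other sensor, Lemma 4 gives $\|X'_{i,h}-X_{i,h}\|\le K_1\eta\Delta$, with $K_1$ independent of $\eta$ and $k$.

*The error.* It follows that $\operatorname{med}_iX'_{i,h}[j]$ is within $K_1\eta\Delta$ of the interval between the order statistics of ranks $\lceil m/2\rceil\pm7p$ of the true values $X_{i,h}[j]$. This holds for all attacks simultaneously.

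Given the state process, these true values are independent and identically distributed Gaussians across sensors. Their variances $\sigma_{j,h}^2$ satisfy $\sum_h\sigma_{j,h}^2\le\sigma_j^2$. By (9) and $p\ge\sqrt m$,
$$\|\hat x(k)[j]-\hat x_{KF}(k)[j]\|_{L^2}\le O\Big(\frac pm\Big)\sum_h\sigma_{j,h}+(J+1)K_1\eta\|\Delta\|_{L^2}.$$
Finally, $\sum_h\sigma_{j,h}\le\sigma_j\sqrt{J+1}$ and $J+1\le6\log_rn$. A sufficiently small $\eta$ gives the claim. ∎

*Proof of Theorem 3(ii).* Put $N=1+\lfloor\log_{2r+1}n\rfloor$. For $1\le h\le N$, let $I_h=[\tau_{h-1},\tau_h)$, where $\tau_0=0$ and $\tau_h=(2r+1)^{h-1}$.

*The system.* Let the increments $\theta(k)-\theta(k-n)$ be independent $\mathcal N(0,n)$ variables, and let $y_i=\theta+\varepsilon_i$ with $R=1$. The state is
$$x(k)=M\zeta(k),\qquad\zeta(k)=(\theta(k),\dots,\theta(k-n+1))^\top,\qquad M=\sqrt n\,O\Lambda.$$
Here $O$ is orthogonal with entries of modulus at most $\sqrt{2/n}$, for example the discrete cosine matrix. The matrix $\Lambda$ is diagonal, with entry $|I_h|^{-1/2}$ at the lags in $I_h$ and $n^{-1/2}$ at the remaining lags. Each row $M_j$ has squared norm at most $2$ on each $I_h$, and $\|M_j\|^2\le2(N+1)\le4N$.

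In the coordinates $\zeta$, the system consists of $n$ interleaved random walks. Hence $F^{t+bn}B=g(1-g)^b\mathbf e_t$ for $0\le t<n$, where $g\in(0,1)$ is the scalar Kalman gain and $\mathbf e_t$ is the unit vector of lag $t$. So (A1) holds and $\sigma_j\le\|M_j\|\le2\sqrt N$.

Fix $k=n$. Averaging the measurements estimates $\zeta(k)$ with error covariance $I/m$. The Kalman filter does at least as well, so
$$\|\hat x_{KF}(k)[j]-x(k)[j]\|_{L^2}\le2\sqrt{N/m}.\tag{10}$$

*The attack directions.* Fix a linear encoder. Let $\mathcal V_h$ be the space of histories supported on $I_h$ whose packets vanish at the lags below $\tau_{h-1}$. By causality, their packets are supported on $I_h$. Moreover,
$$\dim\mathcal V_h\ge|I_h|-r\tau_{h-1}\ge|I_h|/2.$$
If $P_h$ is the orthogonal projection onto $\mathcal V_h$, then
$$\frac1n\sum_j\|P_hM_j\|^2=\operatorname{tr}(P_h\Lambda^2)\ge\frac12.$$
Since $\|P_hM_j\|\le\sqrt2$, some $j$ satisfies $\sum_h\|P_hM_j\|\ge N/3$. Choose unit vectors $v_h\in\mathcal V_h$ such that $v=\sum_hv_h$ has $\langle M_j,v\rangle\ge N/3$. The $v_h$ have disjoint supports.

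*The attack.* Put $\delta=p/m$. The variables $Z_{i,h}=\langle\varepsilon_i,v_h\rangle$ are independent standard Gaussians. Independently for each $(i,h)$, couple $Z_{i,h}$ maximally to $Z'_{i,h}\sim\mathcal N(\delta,1)$. They differ with probability at most $\delta/\sqrt{2\pi}<0.4\delta$. Set
$$y_i'=y_i+\sum_h(Z'_{i,h}-Z_{i,h})v_h.$$

At a lag in $I_h$, the packets of $y_i'$ and $y_i$ differ only if $Z'_{i,h}\ne Z_{i,h}$. At all other lags they agree. By Chernoff's bound, sending the packets of $y'$ exceeds the attack budget with probability at most
$$N(0.4e^{0.6})^p\le(m+1)\,0.73^{48\sqrt m}<0.01.$$
The attacker sends these packets when the budget permits, and otherwise does nothing.

*The two-point argument.* By construction, $y_i'=\theta+\delta v+\varepsilon_i'$, where the $\varepsilon_i'$ have the nominal joint law and are independent of $\theta$. The laws of $\theta+\delta v$ and $\theta$ are within total variation distance $\delta\sqrt{N/(2\pi n)}\le1/30$. The shift changes $x(k)[j]$ by $\mu=\delta\langle M_j,v\rangle\ge\delta N/3$.

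Suppose the estimator had $L^2$ error at most $\mu/4$ for $x(k)[j]$, both under this attack and without attack. Let $\hat x'$ be its output on the packets of $y'$. Chebyshev's inequality would give
$$\Pr\big(|\hat x'[j]-x(k)[j]|\ge\mu/2\big)\le\tfrac14+0.01,$$
$$\Pr\big(|\hat x'[j]-x(k)[j]-\mu|\ge\mu/2\big)\le\tfrac14+\tfrac1{30}.$$
One of these two events always occurs, which is a contradiction.

So the error exceeds $\delta N/12$ in one of the two cases. By (10) and $p\ge48\sqrt m$,
$$\mathcal D\ge\frac{\delta N/12-2\sqrt{N/m}}{2\sqrt N}\ge\frac{\delta\sqrt N}{48}.$$
Since $N\ge\frac12\log_rn$, the proof is complete. ∎

## 5. Numerical Example

Take $n=100$, $l=1$ and $p=1$, and assume (A1) and (A2). The table evaluates the bounds of Theorems 1 and 2 and Proposition 1. Its last column is the scheme of [1].

| Packet size $r$ | 1 | 2 | 3 | 10 | 25 to 99 | 100 |
|---|---|---|---|---|---|---|
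| Necessary: $m\ge$ | 103 | 11 | 9 | 5 | 5 | 3 |
| Sufficient: $m\ge$ | 201 | 18 | 12 | 7 | 5 | 3 |

For example, $r=2$ gives $\alpha\approx8.63$ and $\beta=4.86$. A second number per packet thus reduces the requirement from more than a hundred sensors to at most eighteen.

## 6. Concluding Remarks

We have quantified the advantage of local estimates over raw measurements that was noted in [1]. For generic systems and fixed $r>l$, coordinatewise robustness against moving attacks requires $2p(\log_{r/l}n+O(1))$ sensors. This many suffice, with no loss in attack-free performance. In the regime of Theorem 3, the optimal worst-case Gaussian damage grows as the square root of this logarithm.

Our decoders use exhaustive search and exact arithmetic, and the encoders may be poorly conditioned. The lower bound in Theorem 3 uses an attacker that knows future noise. Efficient finite-precision schemes, causal attackers and inhomogeneous sensors are not covered by these results.
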